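# GENERALIZED STEEPEST DESCENT WITH RANDOM STEPS FOR DISCONTINUOUS MONOTONE OPERATOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

We construct one probability law for the two step sequences of the generalized steepest descent (extragradient) scheme with the following property. For every monotone operator of at most linear growth on a Euclidean space, continuous or not, the iterates converge almost surely if and only if the equation has a solution in Minty's sense, and the limit is then such a solution. No steps of power type have this property. With a law depending only on the set, Ishikawa's iteration converges almost surely for every pseudocontractive self-map of a compact convex subset of a Hilbert space, again without continuity. For monotone operators on Euclidean spaces that are locally close to subdifferentials, we also determine which regular deterministic steps give local convergence to a unique solution.

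**Key Words and Phrases:** Monotone Operator; Generalized Steepest Descent Approximation; Extragradient Method; Ishikawa Iteration; Random Step Sizes.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $B_r(x)$ denote a closed ball. An operator $A$, possibly multivalued, with domain $D(A)\subset H$ is accretive, or monotone, if
$$\langle a-a',x-x'\rangle\ge0\qquad(a\in Ax,\ a'\in Ax').$$
A map $T$ is pseudocontractive if $I-T$ is monotone. Since a discontinuous operator may jump over zero, we use Minty's solution set
$$Z(A)=\{p\in D(A):\langle a,x-p\rangle\ge0\text{ for all }x\in D(A),\ a\in Ax\}.$$
It contains $A^{-1}0$, with equality when $A$ is maximal monotone, or continuous with open domain.

The generalized steepest descent approximation is
$$\text{(GSDA)}\qquad\begin{cases}y_n=x_n-d_na_n,&a_n\in Ax_n,\\ x_{n+1}=x_n-c_nb_n,&b_n\in Ay_n.\end{cases}$$
Extending work of Xu and Roach [15], Zhou and Guo [17] stated the following criterion. Their Condition (I) asks that $\langle Ax,j(x-x^*)\rangle$, where $j$ is the duality map and $x^*$ is a zero, vanish only when $Ax=0$.

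***Theorem ZG*** — *Let $A$ be a locally bounded quasi-accretive operator satisfying Condition (I) in a uniformly smooth space. Take sufficiently small steps tending to zero, with $\sum c_n=\infty$, and start near a zero $x^*$. Then $x_n\to x^*$ if and only if, for some strictly increasing $\phi$ with $\phi(0)=0$,*
$$\langle Ax,j(x-x^*)\rangle\ge\phi(\|x-x^*\|)\|x-x^*\|\tag{C}$$
*at all the points $x_n$ and $y_n$.*

This result, like the quantitative ones in [11], allows discontinuities but excludes even a plane rotation. On the other hand, (GSDA) with equal steps is Korpelevich's extragradient method [12]. That method and Ishikawa's iteration [9] handle rotations, but their analysis needs $Ay_n$ to be close to $Ax_n$. Thus Lipschitz continuity is assumed in [9, 12] and in the study of two different step sequences in [8]. Weaker continuity conditions are treated in [16], with adaptive steps, and in [6], under a summability hypothesis involving the iterates. For general monotone operators, the convergent methods known to us change the iteration, for example by regularization [3], averaging [4] or enlargements of the operator [10].

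We show that in Euclidean space the unchanged scheme needs neither continuity, nor Condition (I), nor (C). With suitable random steps, drawn without any knowledge of the operator or the dimension, the characteristic condition for convergence is $Z(A)\ne\emptyset$. This holds globally under linear growth, and there is a local version without growth conditions (Theorem 2.1). The same argument removes continuity from Ishikawa's theorem (Theorem 2.2). Theorems 2.3 and 2.4 describe what the usual deterministic steps can and cannot do.

The proof uses the familiar fact that a monotone operator, magnified at a point, looks like the subdifferential of a support function (cf. [1] and [14, §24]). We count the scales at which this approximation fails, as is done in quantitative differentiation [5]. At the other scales the products $\langle a_n,b_n\rangle$ telescope over a block of steps, although individual products may be negative.

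To include Ishikawa's iteration, we consider
$$y_n=x_n-d_na_n,\qquad x_{n+1}=x_n-c_nv_n,\qquad v_n=b_n+\theta d_na_n,\tag{1}$$
with $\theta\in\{0,1\}$. For $\theta=0$ this is (GSDA). For $\theta=1$ and $A=I-T$ it reads
$$y_n=(1-d_n)x_n+d_nTx_n,\qquad x_{n+1}=(1-c_n)x_n+c_nTy_n.\tag{2}$$

*The random steps* — An $(N,d)$*-block* consists of $N^2$ consecutive steps with $d_n=d$ and $c_n=d/N$. Its *weight* is $\sum c_nd_n=Nd^2$.

Fix an integer $k_0\ge2$ and positive integers $J_k$. For $k\ge k_0$ put
$$N=k^4,\qquad w_{k,j}=N^{1-6j}\quad(1\le j\le J_k),\qquad \bar w_k=J_k\Big/\sum_j w_{k,j}^{-1}.$$
*Stage* $k$ consists of $\lceil1/\bar w_k\rceil$ blocks. Each of them is, independently of all others, an $(N,N^{-3j})$-block with probability
$$\bar w_k/(J_kw_{k,j}).\tag{3}$$
The stages $k_0,k_0+1,\dots$ are run in succession. If $A$ is multivalued, $a_n$ and $b_n$ may be selected by any deterministic rule that does not look at later blocks.

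By (3), all $J_k$ scales contribute equally to the expected weight $\bar w_k$ of a block. Each stage has expected weight between 1 and 2. The block weights are independent and lie in $[0,1]$, so their sum diverges almost surely. Hence, almost surely,
$$0<c_n\le d_n\le1,\qquad d_n\to0,\qquad\sum c_nd_n=\infty.\tag{4}$$
These are Ishikawa's conditions.

We shall use two known facts.

*Lemma* 1.1 — (a) [7] If $C\subset H$ is nonempty, compact and convex and $G\subset C\times H$ is monotone, then some $p\in C$ satisfies $\langle a,x-p\rangle\ge0$ for all $(x,a)\in G$.

(b) [13] A monotone operator is locally bounded in the interior of its domain.

Apply (a) to translates of the inverse graph and use Zorn's lemma. It follows that a monotone map from a subset of $\mathbb R^m$ into a closed ball extends to a monotone map from $\mathbb R^m$ into that ball.

Write $A(S)$ for the set of all values of $A$ on $S\cap D(A)$. Let $K(x,R)$ be the closed convex hull of $A(B_R(x))$, and let $\mu(x,R)$ be its distance from $0$.

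*Lemma* 1.2 — Consider an $(N,d)$-block of (1), with $N\ge2$ and $d\le1/N$, leading from $x$ to $x^+$. Put $w=Nd^2$ and $R=3MNd$, and suppose that $A$ is bounded by $M>0$ on $B_R(x)$. Then all points of the block lie in $B_R(x)$.

Call the block *regular* if every element of $A(B_R(x))$ is within $M/N^3$ of some element of $A(B_{R/N^3}(x))$. Put $e=w/\sqrt N$ if it is regular and $e=w$ otherwise. Then, for every $p\in Z(A)$,
$$\|x^+-p\|^2\le\|x-p\|^2-2w\,\mu(x,R)^2+34M^2e.\tag{5}$$

PROOF: Number the steps from $0$ and translate so that $x=x_0=0$. Put $c=d/N$, $\tau=Nd\le1$, $K=K(0,R)$ and $\mu=\mu(0,R)$. By induction, $\|v_i\|\le2M$, $\|x_i\|\le2M\tau$ and $\|y_i\|\le R$. This induction also shows that the block is well defined whenever $B_R(x)\subset D(A)$.

Since $p\in Z(A)$,
$$\langle v_i,x_i-p\rangle=\langle b_i,y_i-p\rangle+d\langle a_i,b_i\rangle+\theta d\langle a_i,x_i-p\rangle\ge d\langle a_i,b_i\rangle.$$
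As $-cb_i=x_{i+1}-x_i+\theta cda_i$, we obtain
$$\|x_{i+1}-p\|^2-\|x_i-p\|^2\le2d\langle a_i,x_{i+1}-x_i\rangle+2\theta cd^2M^2+c^2\|v_i\|^2.\tag{6}$$
With $S=\sum_i\langle a_i,x_{i+1}-x_i\rangle$, summation gives
$$\|x^+-p\|^2-\|x-p\|^2\le2dS+6M^2w/N.\tag{7}$$
Since $S\le2M^2\tau$ and $\mu\le M$, this proves (5) for an irregular block.

Let the block be regular, and put $\sigma(z)=\sup_{h\in K}\langle h,z\rangle$. Take $z\in B_R(0)$, $a\in Az$ and $h\in A(B_R(0))$. Choose $h'\in Az'$ with $\|z'\|\le R/N^3$ and $\|h-h'\|\le M/N^3$. Then
$$\langle a-h,z\rangle=\langle a-h',z-z'\rangle+\langle a-h',z'\rangle+\langle h'-h,z\rangle\ge-\eta,$$
where $\eta=3MR/N^3=9M^2d/N^2$. Thus
$$\sigma(z)\le\langle a,z\rangle+\eta.\tag{8}$$
It follows that $\langle a_i,x_{i+1}-x_i\rangle\le\sigma(x_{i+1})-\sigma(x_i)+\eta$, and hence
$$S\le\sigma(x^+)+9M^2d.\tag{9}$$

Let $\bar a$ be the element of least norm in $K$, so that $\langle h-\bar a,\bar a\rangle\ge0$ for $h\in K$. Put $z_i=x_i+ic\,\bar a$. Then $\|z_i\|\le3M$, and (8) at $y_i$ gives
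$$\begin{aligned}\langle v_i-\bar a,z_i\rangle&=\langle b_i-\bar a,y_i\rangle+d\langle b_i-\bar a,a_i\rangle+ic\langle b_i-\bar a,\bar a\rangle+\theta d\langle a_i,z_i\rangle\\&\ge-\eta-2M^2d-3M^2d\ge-8M^2d.\end{aligned}$$
Since $z_{i+1}=z_i-c(v_i-\bar a)$, we get $\|z_{i+1}\|^2\le\|z_i\|^2+25M^2cd$. Therefore $\|x^++\tau\bar a\|\le5M\tau/\sqrt N$, and
$$\sigma(x^+)\le\sigma(-\tau\bar a)+5M^2\tau/\sqrt N=-\tau\mu^2+5M^2\tau/\sqrt N.$$
By (9), the right side of (7) is at most $-2w\mu^2+M^2w(10/\sqrt N+24/N)$. This proves (5). □

Number the random blocks by $\nu$. Let $\bar x_\nu$ be the starting point of block $\nu$ and $w_\nu$ its weight.

*Lemma* 1.3 — Suppose that some blocks are marked and that each marked block is given a number $M_\nu>0$, both choices depending only on the earlier blocks. For a marked block in stage $k$, assume that $A(B_{3M_\nu/N^2}(\bar x_\nu))$ is bounded by $M_\nu$ and contains at most $P_k$ points with mutual distances greater than $M_\nu/N^3$. Let $e_\nu$ be the number $e$ of Lemma 1.2. Then
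$$\mathbb E\sum_{\nu\text{ marked}}e_\nu\le\Delta(k_0):=2\sum_{k\ge k_0}\Big(\frac1{k^2}+\frac{P_k}{J_k}\Big).\tag{10}$$

PROOF: Condition on the blocks before $\nu$. The choice $j$ gives the radius $R_j=3M_\nu N^{1-3j}$, and $R_j/N^3=R_{j+1}$. If this choice is irregular, some $h_j\in A(B_{R_j}(\bar x_\nu))$ is farther than $M_\nu/N^3$ from every element of $A(B_{R_{j+1}}(\bar x_\nu))$. The balls are nested, so these $h_j$ have mutual distances greater than $M_\nu/N^3$. Hence at most $P_k$ choices are irregular.

By (3), the conditional expectation of $e_\nu$ is at most $\bar w_k(k^{-2}+P_k/J_k)$. Stage $k$ has at most $2/\bar w_k$ blocks, and (10) follows. □

*Lemma* 1.4 — (a) Let $u_\nu\to q\in D(A)$ and $R_\nu\to0$, where $u_\nu\in D(A)$. If $A$ is uniformly bounded on the balls $B_{R_\nu}(u_\nu)$ and $\mu(u_\nu,R_\nu)\to0$, then $q\in Z(A)$.

(b) Let $Z(A)\neq\emptyset$. Consider a realization in which Lemma 1.2 applies to all late blocks with bounded $M_\nu$, the points $\bar x_\nu$ lie in a compact subset of $D(A)$, $\sum e_\nu<\infty$ and $\sum w_\nu=\infty$. Then $x_n$ and $y_n$ converge to a point of $Z(A)$.

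PROOF: (a) Let $M$ be the bound and let $h\in Az$. By monotonicity,
$$\langle a-h,u_\nu-z\rangle\ge-(M+\|h\|)R_\nu$$
for $a\in A(B_{R_\nu}(u_\nu))$, and hence for $a\in K(u_\nu,R_\nu)$. Take $a$ of least norm and pass to the limit. We get $\langle h,z-q\rangle\ge0$.

(b) Let $R_\nu$ be the radius of block $\nu$, so that $R_\nu\to0$. By (5), $\|\bar x_\nu-p\|$ converges for each $p\in Z(A)$, and $\sum w_\nu\mu(\bar x_\nu,R_\nu)^2<\infty$. So along a subsequence $\mu(\bar x_\nu,R_\nu)\to0$ and $\bar x_\nu\to q\in D(A)$. By (a), $q\in Z(A)$. Taking $p=q$ shows that the whole sequence $\bar x_\nu$ tends to $q$. All points of block $\nu$ are within $R_\nu$ of $\bar x_\nu$. □

## 2. MAIN RESULTS

**Theorem 2.1** — *Let the steps of (GSDA) be drawn as in Section 1 with $J_k=2^k$. Let $A$ be a monotone operator with open domain in $\mathbb R^m$, where $m$ is arbitrary.*

*(a) Suppose that $D(A)=\mathbb R^m$ and that, for some $L>0$, $\|a\|\le L(1+\|x\|)$ whenever $a\in Ax$. For any $x_0$ and $k_0$, the sequence $x_n$ converges almost surely if and only if $Z(A)\ne\emptyset$. Its limit then belongs to $Z(A)$ almost surely.*

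*(b) With no growth assumption, let $p\in Z(A)$, $B_r(p)\subset D(A)$ and $\|x_0-p\|<r$. With probability tending to $1$ as $k_0\to\infty$, the iterates remain in $B_r(p)$ and converge to a point of $Z(A)$.*

PROOF: (a) NECESSITY — Consider a realization satisfying (4) in which $x_n\to q$. Then $y_n\to q$ and $b_n$ is bounded. For $h\in Az$, monotonicity gives $\liminf\langle b_n-h,q-z\rangle\ge0$. On the other hand,
$$\frac{\sum_{i<n}c_ib_i}{\sum_{i<n}c_i}=\frac{x_0-x_n}{\sum_{i<n}c_i}\to0.$$
Averaging gives $\langle h,z-q\rangle\ge0$, so $q\in Z(A)$.

SUFFICIENCY — By comparison of volumes we may take $P_k=(1+2k^{12})^m$ in Lemma 1.3, whatever $M_\nu$ is. Thus $\Delta(k_0)$ is finite and tends to $0$ as $k_0\to\infty$.

Mark the blocks with $N^2\ge6L$ and put $M_\nu=2L(1+\|\bar x_\nu\|)$. Then $3M_\nu/N^2\le1+\|\bar x_\nu\|$, so $M_\nu$ bounds $A$ on the required ball. By (10), $\sum e_\nu<\infty$ almost surely.

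Fix $p\in Z(A)$. By (5), there is a constant $C$ such that
$$1+\|\bar x_{\nu+1}-p\|^2\le(1+Ce_\nu)(1+\|\bar x_\nu-p\|^2)$$
for all marked blocks. Hence $\bar x_\nu$ and $M_\nu$ are almost surely bounded, and Lemma 1.4(b) applies.

(b) By Lemma 1.1(b), $A$ is bounded on $B_r(p)$, say by $M>0$. Choose $r_1$ with $\|x_0-p\|<r_1<r$, and let $k_0$ be so large that $3Mk_0^{-8}\le r-r_1$. Mark the blocks until a starting point first leaves $B_{r_1}(p)$, and put $M_\nu=M$. Every marked block stays in $B_r(p)$.

By Markov's inequality, the event
$$34M^2\sum_{\nu\text{ marked}}e_\nu\le r_1^2-\|x_0-p\|^2$$
has probability at least $1-34M^2\Delta(k_0)/(r_1^2-\|x_0-p\|^2)$. On this event, (5) shows inductively that every block is marked. Lemma 1.4(b) completes the proof. □

*Remark*: The saddle operator of a finite convex–concave function is maximal monotone [14, §37]. Suppose that such a function has a saddle point and subgradients of at most linear growth. Then the extragradient iterates themselves, computed from subgradients with these random steps, converge almost surely to a saddle point.

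**Theorem 2.2** — *Let $C$ be a nonempty compact convex subset of a Hilbert space. There are random steps, satisfying (4) almost surely and with a law depending only on $C$, such that the following holds. For every pseudocontractive map $T:C\to C$ and every $x_0\in C$, the Ishikawa iterates (2) converge in norm, almost surely, to a point $q\in Z(I-T)$. If $T$ is continuous at $q$, then $Tq=q$.*

PROOF: We may assume that $M=\operatorname{diam}C>0$. Let $P_k$ be the largest number of points of the compact set $C-C$ with mutual distances greater than $Mk^{-12}$. Take $J_k=k^2P_k$ and $k_0=2$.

The iterates stay in $C$. The operator $A=I-T$ takes its values in $C-C$, and $Z(A)\ne\emptyset$ by Lemma 1.1(a). Mark all blocks, with $M_\nu=M$. Since $\Delta(2)<\infty$, Lemmas 1.3 and 1.4(b) give convergence to some $q\in Z(A)$.

For $0<t\le1$, the point $q-tAq$ lies in $C$. Thus $\langle A(q-tAq),Aq\rangle\le0$. If $A$ is continuous at $q$, letting $t\to0$ gives $Aq=0$. □

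We turn to deterministic steps. Call an operator with open domain in $\mathbb R^m$ *nearly potential* if, for each $\varepsilon>0$, every point of the domain has a convex neighbourhood on which
$$Ax\subset\partial f(x)+B_\varepsilon(0)$$
for some finite convex function $f$. Examples are the sum of a subdifferential and a continuous operator, and the saddle operator of a Lagrangian $f_0(u)+\sum v_if_i(u)$ with finite convex $f_i$, on the region $v_i>0$.

**Theorem 2.3** — *Let $0<c_n\le d_n$, where $d_n$ is nonincreasing, $d_n\to0$, $d_{n+1}/d_n\to1$ and $c_n/d_n\to\kappa$. The following are equivalent.*

*(i) $\kappa=0$ and $\sum c_nd_n=\infty$.*

*(ii) Whenever $A$ is monotone and nearly potential, $Z(A)=\{p\}$, $B_r(p)\subset D(A)$ and $\|x-p\|<r$, the scheme (GSDA), started from $x$ at any sufficiently large index $n_0$, is well defined and converges to $p$.*

In the counterexamples below, $o(1)$ denotes a quantity tending to zero as $n_0\to\infty$, uniformly over the indices $n\ge n_0$ considered. We need a standard averaging device.

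*Lemma* 2.1 — Let $c_n\le d_n$, with $d_n$ nonincreasing and tending to zero, and let $\omega>0$. Let $\Theta$ be a real polynomial on $\mathbb C=\mathbb R^2$, and let $\bar\Theta(z)$ be its mean over the circle of radius $|z|$ about $0$. Suppose that on an interval of indices $z_n$ is bounded and
$$z_{n+1}=(1-i\omega c_n)z_n+O(c_nd_n),$$
$$E_n=|z_n|^2+o(1),\qquad E_{n+1}-E_n=c_nd_n(\Theta(z_n)+o(1)).$$
Then there are numbers $F_n=|z_n|^2+o(1)$ with $F_{n+1}-F_n=c_nd_n(\bar\Theta(z_n)+o(1))$.

PROOF: Expanding $\Theta$ in monomials $z^j\bar z^l$, we find a real polynomial $G$ whose derivative at $z$ in the direction $-iz$ is $\bar\Theta(z)-\Theta(z)$. Put
$$F_n=E_n+\omega^{-1}\sum_{j<n}d_j\big(G(z_{j+1})-G(z_j)\big),$$
where the sum starts at the beginning of the interval. The sum is $O(d_{n_0})$ by summation by parts. Taylor's formula gives the asserted increment. □

PROOF OF THEOREM 2.3: NECESSITY — For the rotation $Az=iz$ on $\mathbb C$,
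$$z_{n+1}=(1-c_nd_n-ic_n)z_n.\tag{11}$$
So (ii) forces $\sum c_nd_n=\infty$.

Suppose that $\kappa>0$, and put $\omega=\sqrt{\kappa/8}$. For $(u,z)\in\mathbb R\times\mathbb C$ with $|z|<1/2$, write $s=\operatorname{Re}z$ and define
$$A(u,z)=\big((1+s)\operatorname{sgn}u,\ i\omega z-|u|+Q(z)\big).\tag{12}$$
Here $Q(z)$ is $z$ minus its projection onto the disc $|z|\le1/3$. We take $\operatorname{sgn}0=1$, except that $A(0,0)=0$.

The operator is monotone, because $i\omega z+Q(z)$ is monotone and
$$\big((1+s)\operatorname{sgn}u-(1+s')\operatorname{sgn}u'\big)(u-u')\ge(s-s')(|u|-|u'|).\tag{13}$$
Freezing $s$ and the second component shows that it is nearly potential. A point of $Z(A)$ has $u=0$, since $A$ is continuous and nonzero elsewhere. The continuous second component must also vanish there, so $Z(A)=\{0\}$.

Start from $(0,1/4)$. Write $x_n=(u_n,z_n)$, $y_n=(u_n',z_n')$ and
$$\zeta_n=\frac{|u_n|}{d_n(1+s_n)}.$$
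We show by induction that, for large $n_0$, always $\zeta_n\le3$ and $1/8\le|z_n|\le0.4$.

Under these bounds, $|u_n'|=d_n(1+s_n)|\zeta_n-1|$. Since $\kappa\le1$,
$$\zeta_{n+1}=\zeta_n-\kappa\epsilon_n+o(1),$$
where $\epsilon_n=\pm1$ and $\epsilon_n(\zeta_n-1)=|\zeta_n-1|$. Thus $\zeta_{n+1}\le3$, and $\psi_n=(\zeta_n-1)^2$ satisfies
$$2\kappa|\zeta_n-1|=\kappa^2+\psi_n-\psi_{n+1}+o(1).\tag{14}$$
Also $z_{n+1}-z_n=-c_n(i\omega z_n+Q(z_n)+o(1))$. So $|z_n|$ decreases when it exceeds $0.35$, and the upper bound persists.

When $|z_n|\le0.3$,
$$z_{n+1}=(1-i\omega c_n-\omega^2c_nd_n)z_n+c_n|u_n'|+O(c_nd_n^2).\tag{15}$$
By (14) and (15), Lemma 2.1 applies with
$$E_n=|z_n|^2+d_n^2s_n(1+s_n)\psi_n,\qquad\Theta(z)=\kappa s(1+s)-(2-\kappa)\omega^2|z|^2.$$
Here $\bar\Theta(z)\ge\kappa|z|^2/4$. Hence $F_n$ increases on every maximal interval of indices with $|z_n|\le0.3$. Each such interval begins with $|z_n|\ge1/4$, so $|z_{n+1}|\ge1/4-o(1)$. This completes the induction, and (ii) fails.

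SUFFICIENCY — Let $M$ bound $A$ on a ball slightly larger than $B_r(p)$, and put $V_n=\|x_n-p\|^2$. As in (6),
$$V_{i+1}-V_i\le2d_i\langle a_i,x_{i+1}-x_i\rangle+M^2c_i^2\le3M^2c_id_i.\tag{16}$$
Fix $0<\rho<r$. By Lemma 1.4(a), there are $\gamma,\delta>0$ such that $\mu(u,\delta)\ge2\gamma$ on the shell $\rho\le\|u-p\|\le r$.

Put $\varepsilon=\gamma^2/(10M)$. By compactness we may shrink $\delta$ so that, on each of these balls $B_\delta(u)$, the bound $M$ holds and $A\subset\partial f+B_\varepsilon(0)$ for a convex function $f$. Subgradients are convex combinations of limits of gradients [14, Theorem 25.6]. So in the open ball all subgradients of $f$ lie within $\varepsilon$ of $K(u,\delta)$, and their norms are between $\gamma$ and $2M$.

Let $n$ be large, with $x_n$ in the shell, and take $u=x_n$. Put $\tau=\delta/(8M)$. Let $n'$ be the first index for which $t=\sum_{n\le i<n'}c_i\ge\tau$. Then $t\le2\tau$, and the iterates up to $n'$ remain in the open ball. So does the gradient flow $z(\cdot)$ of $f$ from $x_n$ on $[0,t]$. Its energy identity [2, Chapter III] gives $f(z(t))\le f(x_n)-\gamma^2t$.

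Interpolate the $x_i$ linearly, with time steps $c_i$, to obtain $x(\cdot)$. Monotonicity of $\partial f$ gives, almost everywhere,
$$\tfrac12\big(\|x-z\|^2\big)'\le\varepsilon\|x-z\|+8M^2d_n.$$
Therefore $\max_{[0,t]}\|x-z\|\le2\varepsilon t+4M\sqrt{d_nt}$, and
$$f(x_{n'})-f(x_n)\le-\tfrac35\gamma^2t+8M^2\sqrt{d_nt}.$$

Put $h_i=f(x_{i+1})-f(x_i)+(\varepsilon M+\gamma^2/4)c_i$. For large $n$ we have $\sum_{n\le i<n'}h_i\le0$, and $\sum_{n\le i<n'}|h_i|$ is bounded independently of $n$. Since $\kappa=0$, (16) gives
$$V_{i+1}-V_i\le2d_ih_i-\gamma^2c_id_i/4.$$
Writing $d_i=d_{n'}+(d_i-d_{n'})$ and summing, we find a constant $C$ such that
$$V_{n'}+Cd_{n'}\le V_n+Cd_n-\frac{\gamma^2}4\sum_{n\le i<n'}c_id_i.\tag{17}$$

Starting at a large index $n_0$, pass from $n$ to $n'$ when $x_n$ is in the shell, and to $n+1$ when $V_n<\rho^2$. By (16) and (17),
$$V_n\le\max\{V_{n_0},\rho^2\}+O(d_{n_0})\qquad(n\ge n_0).\tag{18}$$
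In particular the iterates $x_n$ stay in $B_r(p)$.

Now apply the same argument to a tail of this sequence, with any smaller $\rho$. By (17) and (i), $V_n<\rho^2$ for arbitrarily large $n$. Then (18), started at such indices, gives $\limsup V_n\le\rho^2$. □

Thus Korpelevich's equal steps already fail for a saddle operator in $\mathbb R^3$. For general monotone operators, separating the two step sizes is not enough either.

**Theorem 2.4** — *Let $c_n=n^{-\lambda}$ and $d_n=n^{-\lambda'}$, with $\lambda,\lambda'>0$. For every sufficiently large $n_0$ there are $m\le6$, a monotone map $A:\mathbb R^m\to\mathbb R^m$ of at most linear growth with $A0=0$, and a point $x_{n_0}$ from which (GSDA) does not converge to a point of $Z(A)$.*

PROOF: If $\lambda<\lambda'$ or $\lambda+\lambda'>1$, use (11).

If $\lambda=\lambda'\le1/2$, take the bounded trajectory of (12) found above. It does not converge, since $\sum c_n=\infty$ and $i\omega z+Q(z)\ne0$ for $z\ne0$. Restrict $A$ to the points $0,x_n,y_n$ and extend it by Lemma 1.1.

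It remains to treat $0<\lambda'<\lambda<1$. We prescribe the trajectory and the values of $A$ on it, and then verify monotonicity.

Work in $\mathbb C\times\mathbb C\times\mathbb R\times\mathbb R$. Put
$$W(\xi)=\Big(\frac{|\xi|^2-1}{22}-i\Big)\xi,\qquad U(\xi)=\xi-W(\xi),\qquad g(z)=1+s(1-8|z|^2),$$
where again $s=\operatorname{Re}z$. On $|\xi|\le2$, the map $U$ is Lipschitz and strongly monotone with constant $1/2$. On $|z|\le1/3$, we have $2/3\le g\le4/3$.

We shall choose $\alpha$ small, then $\Lambda$ large, and finally $n_0$ large. Put $\omega=\sqrt\alpha/2$, $l_n=\sqrt{d_n}$ and $g_n=g(z_n)$. Starting with $\xi_{n_0}=1$ and $z_{n_0}=1/4$, define
$$\begin{aligned}x_n&=(\alpha d_ng_n\xi_n,\ z_n,\ l_n,\ \Lambda d_n),\\a_n&=(\alpha g_nU(\xi_n),\ i\omega z_n+d_nz_n,\ l_n,\ \Lambda),\\y_n&=x_n-d_na_n=(u_n',\ z_n',\ l_n(1-d_n),\ 0),\\b_n&=\Big((1+s_n')\frac{u_n'}{|u_n'|},\ i\omega z_n'-|u_n'|,\ \frac{l_n-l_{n+1}}{c_n},\ \Lambda\frac{d_n-d_{n+1}}{c_n}\Big).\end{aligned}$$
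Here $u_n'=\alpha d_ng_nW(\xi_n)$ and $s_n'=\operatorname{Re}z_n'$. The equation $x_{n+1}=x_n-c_nb_n$ holds in the last two coordinates, and it defines $\xi_{n+1}$ and $z_{n+1}$.

*The trajectory.* Suppose that $1/2\le|\xi_n|\le2$ and $1/8\le|z_n|\le0.3$. Put $t_n=c_n(1+s_n')/(\alpha d_ng_n)$. Then $t_n=o(1)$, $c_n=o(t_n)$ and $d_{n+1}g_{n+1}/(d_ng_n)=1+O(c_n)$. Consequently
$$|\xi_{n+1}|^2-|\xi_n|^2=-t_n\Big(\frac{(|\xi_n|^2-1)|\xi_n|^2}{11|W(\xi_n)|}+o(1)\Big).$$
This forces $|\xi_n|=1+o(1)$, and so $|u_n'|=\alpha d_n(g_n+o(1))$.

Formula (15) holds again. Hence Lemma 2.1 applies with $E_n=|z_n|^2$ and
$$\Theta(z)=2\alpha s\,g(z)-2\omega^2|z|^2,\qquad\bar\Theta(z)=\alpha|z|^2\big(\tfrac12-8|z|^2\big).$$
The mean is positive for $0<|z|<1/4$ and negative for $|z|>1/4$. Thus $|z_n|=1/4+o(1)$, and the assumed bounds persist. Since $z_{n+1}-z_n=-c_n(i\omega z_n+O(d_n))$ and $\sum c_n=\infty$, the trajectory does not converge.

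*Monotonicity.* Below, $C$ and $C'$ are absolute constants. The skew terms $i\omega z$ cancel in all products.

First take $n\le j$, and put
$$X=l_n|\xi_n-\xi_j|,\qquad Y=l_n|z_n-z_j|,\qquad D=l_n-l_j.$$
The first coordinate contributes to $\langle a_n-a_j,x_n-x_j\rangle$ at least
$$\alpha^2\big(X^2/5-C(XY+XD+Y^2+YD)\big)\ge-C'\alpha^2(Y^2+D^2).$$
The other coordinates contribute at least $Y^2-YD+D^2$. The total is nonnegative when $\alpha$ is small.

Next, the pairs $(y_n,b_n)$ and $(0,0)$ form a monotone set. For the first two coordinates this follows from (13), which also holds for complex $u$. In the third, both $l_n(1-d_n)$ and $(l_n-l_{n+1})/c_n$ are positive and decreasing for large $n$. In the fourth, all positions are zero.

Finally, consider $\langle a_n-b_j,x_n-y_j\rangle$ for arbitrary $n,j$. Since $|u_j'|\ge\alpha l_j^2/3$, for small $\alpha$ the first two coordinates contribute at least
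$$(1+s_n-C\alpha)|u_j'|-Cl_n^2\ge\alpha l_j^2/6-Cl_n^2.$$
For large $n_0$, the last two coordinates of $b_j$ are at most $l_j$ and $\Lambda/2$. Therefore
$$\langle a_n-b_j,x_n-y_j\rangle\ge\alpha l_j^2/6-2l_nl_j+(\Lambda^2/2-C)l_n^2,$$
which is nonnegative when $\Lambda$ is large. The same calculation with $l_j=0$ gives $\langle a_n,x_n\rangle\ge0$.

The points $0,x_n,y_n$ are distinct. So $A0=0$, $Ax_n=a_n$ and $Ay_n=b_n$ define a bounded monotone map, which extends to $\mathbb R^6$ by Lemma 1.1. □

*Remark*: Theorems 2.1 and 2.2 are qualitative: their steps are extremely small, and no practical rate is claimed. The proofs use the inner product and compactness, and do not cover general uniformly smooth spaces. We leave open whether some irregular deterministic pair of step sequences works for all the operators of Theorem 2.1(a).
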